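# The Optimal Exponent for Calibrating a Small Swap Angle under Quadratic Phase Drift Is 21/11

Claude

*Autonomous unpublished manuscript*

## Abstract

A swap angle of size $\epsilon$ can be calibrated with $O(\epsilon^{-1})$ gate applications if the phase of the swap term is stable, and with $O(\epsilon^{-2})$ however that phase drifts. We study what lies between. The task is to estimate $\theta\in[0,\epsilon]$ to within $\epsilon/10$. The gate is noiseless, its other phases are known, and any adaptive protocol with ancillas is allowed. If the drift is an unknown quadratic polynomial in time, the optimal number of gate applications is $\epsilon^{-21/11+o(1)}$. For each fixed degree $r\ge3$, the optimal exponent is below $2$ by an amount between $2^{-r(r+1)/2-1}$ and $2^{-r(r+1)/2}$. If the drift is one of $\epsilon^{-\alpha}$ known, well-separated histories, we find the worst-case cost up to logarithms for every fixed $\alpha>0$. At $\alpha=2$ it is $\epsilon^{-5/3}$, although Grover search over the list and the standard quantum limit both give $\epsilon^{-2}$. The protocols use deep circuits.

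---

Quantum signal-processing phase estimation (QSPE), introduced by Dong, Gross and Niu [1], measures the small unwanted swap angle of a gate whose phases drift. Its estimator meets the Cramér–Rao bound of its own circuits. In terms of the total number $T$ of gate applications, its variance is about $1/(2T)$, which is standard-quantum-limit scaling. With stable phases, robust phase estimation reaches variance $O(1/T^2)$ [2]. Ref. [1] traces the loss to imperfect phase matching. It leaves open what is optimal once the circuit is free and errors other than shot noise are included.

A slowly varying diagonal phase can be removed by dynamical decoupling [3]. The phase $\chi$ of the swap term is harder to handle, because it is visible only through the small angle itself. If $\chi$ grows linearly at an unknown rate, the task is a discrete-time form of sensing a tone of unknown frequency. Allen et al. [4] showed that Grover search is then optimal up to logarithms, with cost $\epsilon^{-3/2}$ at unit bandwidth. If the frequency also drifts, there are so many candidates that Grover search is slower than the standard quantum limit.

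In this work we show that a polynomial advantage survives nonetheless, and we prove lower bounds that limit its size.

## Results

### Gate model with a drifting phase

We use the gate $U(\theta,\varphi,\chi,\psi)$ of Ref. [1] on its two-level invariant subspace. The phase $\psi$ is global. We take $\varphi$ as known and remove it by $Z$ rotations. The $t$-th application, called *slot* $t$, is then

$$U_t=\begin{pmatrix}\cos\theta&-\bar u_t\sin\theta\\ u_t\sin\theta&\cos\theta\end{pmatrix},\qquad u_t=-\mathrm{i}e^{-\mathrm{i}\chi_t}.$$

The history $\chi=(\chi_1,\chi_2,\dots)$ is an unknown member of a known family $\mathcal F$. A protocol applies $U_1,\dots,U_T$ once each, in this order. Between slots it may perform any noiseless operation on the qubit and on ancillas.

**Problem 1 (Calibration under drift).** Estimate $\theta$ to within $\epsilon/10$ with probability at least $2/3$, for every $\theta\in[0,\epsilon]$ and every $\chi\in\mathcal F$. Let $T^*(\mathcal F,\epsilon)$ be the least number of slots that suffices.

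Depth-one population measurements do not see $\chi$, so $T^*=O(\epsilon^{-2})$ for every family.

### Polynomial drift

Let $\mathcal P_r$ be the family of all real polynomials in $t$ of degree at most $r$, and put $s=r(r+1)/2$. The family $\mathcal P_2$ describes a frequency that drifts linearly.

**Theorem 2.** As $\epsilon\to0$,
$$T^*(\mathcal P_2,\epsilon)=\epsilon^{-21/11+o(1)}.$$
For each fixed $r\ge3$,
$$\epsilon^{-2+2^{-s}+o(1)}\le T^*(\mathcal P_r,\epsilon)\le\epsilon^{-2+\delta_r-o(1)},\qquad \delta_r=\frac1{2^{s+1}-r^2-1}.$$
The lower bounds persist if the coefficients are confined to any fixed nonempty open set.

Thus no fixed degree of drift forces the standard quantum limit. For $r\ge3$ the theorem determines the saving in the exponent only within a factor of two. For cubic drift the saving lies between $1/118$ and $1/64$.

### Drift from a known list

Call a finite family *separated* if, for any two distinct members, the average of $e^{\mathrm i(\chi_t-\chi'_t)}$ has modulus at most $1/2$ on every block of $\lceil1/\epsilon\rceil$ consecutive slots among the first $\epsilon^{-2}$. For $\alpha>0$, let $\delta(\alpha)\in(0,1)$ solve
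$$\sum_{i\ge1}\max\{0,\,2-2^i\delta\}=\alpha .$$

**Theorem 3.** Fix $\alpha>0$ and let $\epsilon\to0$.

1. Every separated family of at most $\epsilon^{-\alpha}$ histories has $T^*\le\epsilon^{-2+\delta(\alpha)}\log^{O(1)}(1/\epsilon)$.
2. A family of $\lfloor\epsilon^{-\alpha}\rfloor$ histories with independent uniform phases is, with probability $1-o(1)$, separated and has $T^*=\Omega\big(\epsilon^{-2+\delta(\alpha)}/\sqrt{\log(1/\epsilon)}\big)$.

The exponent has infinitely many linear pieces. For a list of size $M$, the first three are as follows.

| List size | Cost, up to logarithms |
|---|---|
| $M\le\epsilon^{-1}$ | $M^{1/2}\epsilon^{-1}$ |
| $\epsilon^{-1}\le M\le\epsilon^{-5/2}$ | $M^{1/6}\epsilon^{-4/3}$ |
| $\epsilon^{-5/2}\le M\le\epsilon^{-17/4}$ | $M^{1/14}\epsilon^{-11/7}$ |

### Nested amplification and its optimality

This subsection is informal. The proofs are in the Supplementary Notes.

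One slot normally transfers probability $\epsilon^2$. If a component of weight $B$ already carries the phase $u_t$, interference raises this to $\epsilon\sqrt B$. The state $\ell_1^{-1/2}\sum_tu_t|t\rangle$, summed over the next $\ell_1$ slots, supplies $B=1/\ell_1$ in each of them. With its help, unit weight is transferred in $\ell_0=\sqrt{\ell_1}/\epsilon$ slots.

That state must be created and erased every $\ell_1$ slots, which is a task of the same kind. Iterating gives time scales $\ell_{i+1}=(\epsilon\ell_i)^2$. The recursion stops when the $\ell_1\cdots\ell_k$ products $u_{t_1}\cdots u_{t_k}$ are numerous enough to determine the drift. They can then be obtained from a register holding the true drift. No such register is available, but it is needed only with small weight, so deleting it barely changes the final state.

For a list, the stopping rule is $\ell_1\cdots\ell_k=M$. For quadratic drift, a product depends only on $(\sum t_j,\sum t_j^2)$, which takes about $\ell_1^2\ell_2$ values. The rule $\ell_1\ell_2\ell_3\ell_4=\ell_1^2\ell_2$ gives
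$$(\ell_0,\dots,\ell_4)=\big(\epsilon^{-21/11},\ \epsilon^{-20/11},\ \epsilon^{-18/11},\ \epsilon^{-14/11},\ \epsilon^{-6/11}\big).$$

The lower bound follows the same chain backwards. Fast progress in slot $t_1$ requires a state correlated with $u_{t_1}$. That correlation is either old, or it arose recently from a correlation with $u_{t_1}u_{t_2}^{\pm1}$, and so on. Bessel's inequality limits how many correlations a state can hold at once.

### Comparison with prior art

Refs. [4,5] prove the $\epsilon^{-3/2}$ limit for a tone of unknown frequency. To our knowledge, no stronger lower bound was known for quadratic drift, and no protocol was known to beat $\epsilon^{-2}$.

Refs. [6–8] obtain sensing time about $\sqrt M/\epsilon$ for $M$ known frequencies in continuous time. This agrees with the first row of the table. The later rows do not contradict their lower bounds, since the models differ. A gate presents only one phase per slot, so at most $1/\epsilon$ histories can be orthogonal over $1/\epsilon$ slots.

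## Discussion

Under these drift models, the $\epsilon^{-2}$ gate count of QSPE can be improved by a power of $\epsilon$. For quadratic drift that power is exactly $2/11$.

The results count only applications of the unknown gate. The protocols need coherence throughout the experiment, their constants are large, and their control unitaries are specified through Gram matrices. They are not practical replacements for shallow circuits. The upper bounds use knowledge of $\varphi$, while the lower bounds hold a fortiori without it.

Two questions remain open: the exact exponent for $r\ge3$, and whether the upper bound in Theorem 3 holds without separation.

## Methods

We describe protocols by their Gram matrices, following Refs. [9,10]. The device of adding a small input-dependent catalyst and then deleting it is taken from Belovs and Yolcu [11]. The lower bound iterates the hybrid argument of Ref. [12]. Recursions that halve an exponent at each level also occur for $k$-distinctness [13] and multi-collision finding [14].

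Those works can query the same oracle repeatedly. Here each $U_t$ is available once, so intermediate states must be erased using different gates from those that created them.

---

# Supplementary Information

## Supplementary Note 1. Preliminaries

### A. Cited results

We use the divisor bound, that a nonzero integer $m$ has $|m|^{o(1)}$ divisors, and the following two results.

*Vinogradov's mean value theorem* [15,16]. Let $F(a)=\sum_t e^{\mathrm i(a_1t+\dots+a_rt^r)}$, summed over any $L$ consecutive integers. For $a$ uniform on the torus, $\mathbb E|F|^{2s}\le L^{s+o(1)}$.

*Matrix Chernoff bound* [17, Theorem 1.1]. Let $f_1,\dots,f_M\in\mathbb C^D$ be independent, with $\mathbb Ef_mf_m^\dagger=\mathrm{Id}$ and $\|f_m\|^2=D$. For $x\ge e$,
$$\Pr\Big[\big\|\tfrac1M\textstyle\sum_m f_mf_m^\dagger\big\|\ge x\Big]\le D(e/x)^{xM/D}.$$

### B. Notation

Constants depend only on $r$ or $\alpha$, and $\epsilon$ is sufficiently small. Given $\delta\in(0,1)$, put $\ell_i=\epsilon^{-2+2^i\delta}$, and let $k$ be the largest $i$ with $2^i\delta<2$. Then
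$$\ell_{i+1}=(\epsilon\ell_i)^2,\qquad \ell_k\le1/\epsilon,\qquad \epsilon\ell_{k-1}\to\infty. \tag{1}$$
For $1\le i\le k$, let $L_i$ be the power of two in $[\ell_i,2\ell_i)$.

For $\delta=\delta(\alpha)$ we have $\ell_1\cdots\ell_k=\epsilon^{-\alpha}$. For $\delta=\delta_r$ with $r\ge2$ we have $1/2<2^s\delta\le8/11$. Comparing exponents gives
$$k=s+1,\qquad \epsilon\ell_{k-1}\ge\epsilon^{-3/11},\qquad \ell_1\cdots\ell_k=\ell_1^{\,r}\ell_2^{\,s-r}. \tag{2}$$
Note that $\delta_2=1/11$.

For $\mathcal P_r$, write $u_t=e^{\mathrm i\langle a,v_t\rangle}$, where $v_t=\big(\binom t0,\dots,\binom tr\big)$ and $a\in(\mathbb R/2\pi\mathbb Z)^{r+1}$. Both this torus and any finite family carry the uniform probability measure.

## Supplementary Note 2. From Gram kernels to circuits

This note reduces protocol design to a calculus in which $\theta$ does not appear.

A *kernel* is a bounded positive semidefinite function of two arguments. Equivalently, it is the Gram kernel $\langle\psi(x')|\psi(x)\rangle$ of a bounded family of vectors. Products of kernels are entrywise, $\preceq$ is the semidefinite order, and $\mathbf 1$ is the constant kernel. On $\mathcal F$, put
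$$e_t(\chi,\chi')=u_t(\chi)\overline{u_t(\chi')}.$$
Multiplication by $e_t$ is conjugation by a diagonal unitary.

Fix $\eta=10^{-6}$, $C_1=4\cdot22^2/\eta$ and $\gamma=\epsilon/(20C_1)$.

**Definition 4.** An *exchange* in slot $t$ is a pair, in either order, of the form
$$A\sigma+Be_t\sigma,\qquad (A-J)\sigma+(B+J)e_t\sigma,$$
where $\sigma$ is a kernel, the four coefficients are nonnegative, and $|J|\le\gamma\sqrt{AB}$.

A pair of kernels $(\rho,\rho')$ is a *step* if $(\rho+S,\rho'+S)$ is a finite sum of exchanges, for some kernel $S$ with $S(\chi,\chi)\le\epsilon^2\rho(\chi,\chi)$.

A *run* is a list of consecutive slots in increasing or decreasing order. We write $\rho\to\rho'$ along a run if a sequence of steps, one in each slot, leads from $\rho$ to $\rho'$.

Steps preserve the diagonal and include $(\rho,\rho)$. They can be added, reversed, and multiplied by any kernel. In particular, $\rho\to\rho'$ along a run implies $\rho'\to\rho$ along the reversed run.

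**Lemma 5.** Suppose $\mathbf 1+\kappa\to\Pi+\kappa$ along $1,\dots,T$. Here $\kappa$ is a kernel with diagonal at most $\eta$, $\Pi$ is the Gram kernel of states $|\Pi_\chi\rangle$, and $T\epsilon^2=o(1)$. Then a protocol with $T$ slots prepares $|\Pi_\chi\rangle$ to within $0.02$ in norm, for all $\chi\in\mathcal F$ and $\theta\in[\epsilon/20,\epsilon]$.

*Proof.* First allow controlled gates. Call a pair of kernels in the variables $(\chi,\theta)$ *realizable* if the controlled $U_t$ maps a family with the first Gram kernel to one with the second. Realizable pairs include $(\rho,\rho)$ and can be added. They can be reversed because $ZU_tZ=U_t^{-1}$. Families with equal Gram kernels differ by a fixed unitary on an enlarged space, so a sequence of realizable pairs gives a circuit.

*A kernel in $\theta$.* Put $\tau=\tan(\theta/2)$ and $y=40\tau/\epsilon\in[1,21]$. Let $K=\min(y,y')$ and $\Lambda=1+\eta K$. Since $\mathbf 1\preceq K$, we have $\eta K\preceq\Lambda\preceq2K$.

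Let $\phi(y)$ be vector-valued with $\|\phi\|,\|\partial_y\phi\|\le H$, extended as a constant to $[0,1]$. For coefficients $c_j$ at points $y_j$, put $G(v)=\sum_{y_j\ge v}c_j$. The quadratic form of $K$ is $\int_0^{21}|G|^2$. That of $\langle\phi(y')|\phi(y)\rangle K$ is the squared $L^2$ norm of
$$\sum_{y_j\ge v}c_j\phi(y_j)=\phi(v)G(v)+\int_v^{21}(\partial_y\phi)\,G\,dy .$$
This norm is at most $22H\|G\|_2$. Hence
$$\langle\phi(y')|\phi(y)\rangle\,\Lambda\preceq\tfrac12C_1H^2\Lambda. \tag{3}$$

*Realizing an exchange.* For real $p,q$, direct multiplication gives
$$U_t\binom{p+\tau q}{u_t(q-\tau p)}=\binom{p-\tau q}{u_t(q+\tau p)}.$$
The functions $g_y(v)=e^{-yv}$ in $L^2(0,\infty)$ have Gram kernel $1/(y+y')$. Tensor both sides with $g_y$ and with vectors of Gram kernel $\Lambda\sigma$. The output kernel minus the input kernel is then
$$\frac{2pq(\tau+\tau')}{y+y'}\,\Lambda(e_t-1)\sigma=\frac{\epsilon pq}{20}\,\Lambda(e_t-1)\sigma .$$
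Apply (3) to $(p+\tau q)g_y$ with $H=|p|+\epsilon|q|$, and likewise to $(q-\tau p)g_y$. The input kernel is at most
$$C_1\Lambda\big[(p^2+\epsilon^2q^2)\sigma+(q^2+\epsilon^2p^2)e_t\sigma\big].$$
Given an exchange $(\rho,\rho')$, the value of $\gamma$ lets us choose $p^2\le A/C_1$ and $q^2\le B/C_1$ with $\epsilon pq/20=J$. Adding an idle remainder shows that $\big(\Lambda(\rho+S'),\Lambda(\rho'+S')\big)$ is realizable, where $S'=\epsilon^2(B\sigma+Ae_t\sigma)$.

*Deleting the catalyst.* Let $S_*$ be the sum of all the kernels $S$ and $S'$ over all slots. Its diagonal is at most $5T\epsilon^2\le\eta$. We obtain a circuit from $\Lambda(\mathbf 1+\kappa+S_*)$ to $\Lambda(\Pi+\kappa+S_*)$. These kernels exceed $\mathbf 1$ and $\Pi$ by kernels of diagonal at most $25\eta$.

So the circuit maps $|0\rangle\oplus b_1$ to $|\Pi_\chi\rangle\oplus b_2$, where $b_1,b_2$ depend on $(\chi,\theta)$ and have norm at most $5\sqrt\eta$. Started from $|0\rangle$ alone, it errs by at most $10\sqrt\eta=0.01$. The states it then visits are polynomials in the entries of $U_1,\dots,U_T$, so a finite ancilla suffices.

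*Removing the control.* In each slot, supply a fresh qubit in $|0\rangle$ and send it through the gate on the idle subspace. The component in which all fresh qubits remain $|0\rangle$ evolves under $U_t\oplus\cos\theta$. It ends within $T\epsilon^2/2$ of the controlled evolution, and the rest has norm at most $\epsilon\sqrt T=o(1)$. ∎

We use two basic conversions. For a run $t_1,\dots,t_L$, put
$$A_j=(1-j/L)^2,\qquad J_j=A_{j-1}-A_j,\qquad \nu=\sum_jJ_je_{t_j}.$$
We call $\nu$ the *ramp average* of the run. Its weights decrease, sum to one, and are at most $2/L$.

**Lemma 6.**

(a) Let $X=X_+-X_-$ for kernels $X_\pm$ with $(1+e_t)(X_++X_-)\preceq\gamma\rho$. Then $(\rho,\rho+(e_t-1)X)$ is a step with $S=0$.

(b) Along a run of $L$ slots, a summand $\sigma$ can be turned into $\sigma\nu$, provided that in each slot $t$ an otherwise idle summand dominates $4(\gamma L)^{-2}e_t\sigma$. That summand is left unchanged.

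*Proof.* For (a), use exchanges on $X_\pm$ with $A=B=1/\gamma$ and $J=\pm1$. For (b), use $A=A_{j-1}$, $B=4(\gamma L)^{-2}$ and $J=J_j$ in slot $t_j$. This is allowed because $J_j\le2\sqrt{A_{j-1}}/L$. ∎

## Supplementary Note 3. The nested construction

This note carries out the recursion under four hypotheses, which Note 4 verifies for each drift model.

A *window* is an interval of slots whose length is a power of two. Put $\mu_I=|I|^{-1}\sum_{t\in I}e_t$. Fix an integer $n\ge1$ and a power of two $L_0\ge\ell_0$. All runs lie in the first $(3n+2)L_0$ slots. A slot is *near* $I$ if it is within $10n|I|$ of $I$.

A *branch* is a sequence of windows $I_0=\{1,\dots,L_0\},I_1,\dots,I_i$ with $|I_j|=L_j$, such that every slot of $I_{j+1}$ is within $(3n+1)L_j$ of $I_j$. For a branch, define
$$\rho_i=\mu_{I_1}\cdots\mu_{I_i},\qquad \lambda_i=\frac1{L_1\cdots L_i},\qquad \sigma_i=\min(\rho_i,\lambda_i).$$
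The minimum is applied to the eigenvalues of $\rho_i$ as an integral operator on $L^2(\mathcal F)$. Thus $\sigma_i\preceq\rho_i$, and $\sigma_0=\rho_0=\mathbf 1$.

**Lemma 7.** If $t\in I_{i+1}$, then $e_t\sigma_i\preceq2L_{i+1}\sigma_{i+1}$.

*Proof.* The operator $X=e_t\sigma_i/L_{i+1}$ satisfies $0\preceq X\preceq\rho_{i+1}$ and $\|X\|\le\lambda_{i+1}$. Let $P$ project onto the eigenvalues of $\rho_{i+1}$ above $\lambda_{i+1}$. With operator products,
$$X\preceq2PXP+2P^\perp XP^\perp\preceq2\lambda_{i+1}P+2P^\perp\rho_{i+1}P^\perp=2\sigma_{i+1}.\qquad∎$$

**Definition 8.** A *reservoir* with parameters $n$ and $Q\ge1$ assigns kernels $\pi_I$ and $\beta_I^0,\dots,\beta_I^{2k}$, all with unit diagonal, to each window with $L_{k-1}\le|I|\le L_0$. For some constant $C$, they satisfy the following.

- **(R1)** $\pi_I\preceq C\beta_I^p$. Also $f\beta_I^p\preceq C\beta_I^{p+1}$ whenever $f$ is a product of at most $n$ convex combinations of kernels $e_t$ with $t$ near $I$. The empty product is allowed.
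- **(R2)** If $|I'|\le|I|$, then $\beta_I^p\to\beta_{I'}^p$ along any run of $|I|/2$ slots near $I$ whose last slot is near $I'$.
- **(R3)** If $\nu_1,\dots,\nu_n$ are ramp averages of runs of $|I|$ slots near $I$, then $\nu_1\cdots\nu_n+\frac\eta2\beta_I^p\to\pi_I+\frac\eta2\beta_I^p$ along any such run.
- **(R4)** Every branch $I_0,\dots,I_k$ has $\sigma_k\preceq Q\rho_j\beta^1_{I_j}$ for some $j<k$.

**Proposition 9.** Suppose a reservoir exists with $n=O(\log(1/\epsilon))$. Suppose $L_0\ge C'\ell_0\sqrt{n^{k-1}Q}$, where $C'$ is large in terms of $C$ and $k$. Then
$$\mathbf 1+\eta\beta_{I_0}^{2k}\to\pi_{I_0}+\eta\beta_{I_0}^{2k}\quad\text{along }1,\dots,(3n+2)L_0.$$

*Proof.* Put $\Sigma_i^p=\sum_{j\le i}\rho_j\beta_{I_j}^p$. By downward induction on $i<k$, with $p=2(k-1-i)$, we find numbers $m_i$ such that
$$\sigma_i+m_i\Sigma_i^{p+2}\to\sigma_i\pi_{I_i}+m_i\Sigma_i^{p+2}. \tag{4}$$
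This is to hold for every branch, along any run of $(3n+1)L_i$ slots that starts next to $I_i$ and leads away from it.

*One ramp.* Take $3L_i$ consecutive slots of the run, and let $\nu$ be the ramp average of the middle third. We first show that along these slots
$$\sigma_i+m'\Sigma_i^{p+1}\to\sigma_i\nu+m'\Sigma_i^{p+1} \tag{5}$$
for a suitable $m'$. Cut the middle third into windows $I_{i+1}$ of length $L_{i+1}$. By Lemmas 6(b) and 7, it suffices to have $K_i\sigma_{i+1}$ idle during each of them, where
$$K_i=8L_{i+1}/(\gamma L_i)^2 .$$
If $i=k-1$, then (R4) provides this with $m'=K_iQ$.

If $i<k-1$, use (4) at level $i+1$. Its reverse creates $K_i\sigma_{i+1}$ in the $(3n+1)L_{i+1}$ slots before the window. Its forward version undoes this in as many slots after the window. Here "before" and "after" refer to the order of the run. The procedure borrows and returns the kernel $K_i(\sigma_{i+1}\pi_{I_{i+1}}+m_{i+1}\Sigma_{i+1}^p)$. By (R1), that kernel is dominated by
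$$g\big(\Sigma_i^{p+1}+\rho_i\beta_{I_{i+1}}^{p+1}\big),\qquad g=CK_i(C+m_{i+1}). \tag{6}$$

Keep $6n+4$ summands of the form (6), and assign them to the windows cyclically. Each is busy for $(6n+3)L_{i+1}$ slots and then free for $L_{i+1}$ slots. While it is free, (R2) multiplied by $\rho_i$ adapts it to its next window.

In the $L_i/2$ slots before its first use, (R2) produces it from
$$g\big(\Sigma_i^{p+1}+\rho_i\beta_{I_i}^{p+1}\big)\preceq2g\,\Sigma_i^{p+1}.$$
After its last use, the reverse of (R2) restores that form. Everything fits in the $3L_i$ slots, because $(3n+1)L_{i+1}\le L_i/2$. Adding these simultaneous conversions proves (5) with $m'=2(6n+4)g$.

*All ramps.* Apply (5) on $n$ consecutive stretches, multiplying the $j$-th application by $\nu_1\cdots\nu_{j-1}$. All slots involved are near each of $I_0,\dots,I_i$, so (R1) gives
$$\nu_1\cdots\nu_{j-1}\Sigma_i^{p+1}\preceq C\Sigma_i^{p+2}.$$
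This turns $\sigma_i$ into $\sigma_i\nu_1\cdots\nu_n$. In the last $L_i$ slots, apply (R3) multiplied by $\sigma_i$. We obtain (4) with $m_i=Cm'+\eta/2$.

By (1), $K_i=O(1)$ for $i\ge1$, and $K_0=O(\ell_0^2/L_0^2)$. Hence
$$m_0\le O\big(n^{k-1}Q\,\ell_0^2/L_0^2\big)+\eta/2\le\eta.$$
Idling during $I_0$ and then applying (4) with $i=0$ finishes the proof. ∎

## Supplementary Note 4. Upper bounds

### A. Separated lists

Let the list have $M\le\epsilon^{-\alpha}$ members, and take $\delta=\delta(\alpha)$. Let every $\pi_I$ and $\beta_I^p$ be the identity matrix. Then (R1) and (R2) are trivial. Since $\sigma_k\preceq M\lambda_k\mathrm{Id}\preceq\mathrm{Id}$, (R4) holds with $Q=1$.

For (R3), let $L=|I|\ge L_{k-1}$. By separation, a sum of $j$ consecutive kernels $e_t$ has off-diagonal entries of modulus at most $j/2+\lceil1/\epsilon\rceil$. By Abel summation and (1), those of a ramp average have modulus at most $1/2+2\lceil1/\epsilon\rceil/L\le3/4$.

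Choose $n=O(\log(1/\epsilon))$ with $4M(3/4)^n\le1/4$, and write $\nu_1\cdots\nu_n=\mathrm{Id}+E$. Let $\nu$ be the ramp average of the run in (R3). Define $X=E/(1-\nu)$ entrywise off the diagonal, with zero diagonal. Then $X$ is Hermitian with matrix norm at most $1/4$.

In slot $t_j$, add $J_j(e_{t_j}-1)X$. The total change is $(\nu-1)X=-E$. The changes still to be made always have total norm at most $1/2$, so every intermediate kernel dominates $\mathrm{Id}/2$. Lemma 6(a) applies because $2J_j\|X\|\le1/L\le\gamma/2$. This proves (R3).

Proposition 9 and Lemma 5 now prepare nearly orthogonal states for distinct histories. For $\theta\in[\epsilon/20,\epsilon]$, a measurement identifies $\chi$ with probability at least $0.95$, after $O\big(\ell_0\log^{(k+1)/2}(1/\epsilon)\big)$ slots.

### B. Polynomial drift

Take $r\ge2$, $\delta=\delta_r$ and $n=2s$. Identify a finitely supported measure $\sigma$ on $\mathbb Z^{r+1}$ with the kernel $\sum_\xi\sigma(\xi)e^{\mathrm i\langle a-a',\xi\rangle}$. Products become convolutions, $\preceq$ becomes the pointwise order, and $e_t$ shifts by $v_t$. The eigenvalues are the atoms, so $\sigma_i$ is a pointwise minimum.

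Identify $\mathbb Z^{r+1}$ with $\mathbb Z[z]/(z^{r+1})$, so that $v_t=(1+z)^t$. For $I=\{t_0+1,\dots,t_0+L\}$, define
$$\|\xi\|_I=\max_{0\le q\le r}L^{-q}\,\big|[z^q](v_{-t_0}\xi)\big| .$$
Three facts follow from $\binom hq=O(L^q)$ for $h=O(L)$ and the invertibility of $v_{t_0}$.

- $\|v_t\|_I=O(1)$ for $t$ within $O(L)$ of $I$.
- Windows of comparable length at distance $O(L)$ have comparable norms.
- The ball of radius $P\ge1$ has $\Theta(P^{r+1}L^s)$ points.

**Lemma 10.** Let $\sigma,\sigma'$ be probability measures on the ball of radius $P\ge1$, with atoms at most $D$. Put $N=C_2P\log^2L$ for a large constant $C_2$. Let the measure $\Sigma$ be at least $DN/(\gamma L)$ at every point of the ball of radius $N$. Then $\sigma+\Sigma\to\sigma'+\Sigma$ along any run of at least $L/100$ slots within $O(L)$ of $I$. Every intermediate kernel dominates $\Sigma$, and every step has $S=0$.

*Proof.* It suffices to convert $\sigma$ into $\sigma*\sigma'$ along half of the run. The other half is the same construction reversed, with $\sigma$ and $\sigma'$ interchanged.

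Choose a power of two $b=\Theta(L)$ with $(r+1)b$ at most the length of the half. Let
$$G=\{jh:\ 0\le j\le r,\ h=1,2,4,\dots,b\}.$$
We claim that for $t$ in the run and $\|\zeta\|_I\le P$,
$$\zeta=\sum_{g\in G}c_gv_{t+g}\quad\text{with integers } c_g=O(P\log L). \tag{7}$$

The coefficient of $z^q$ in $v_{-t}\zeta$ is $O(PL^q)$. Subtract the constant term. For $q=1,\dots,r$ in turn, expand the current coefficient of $z^q$ in base $2^q$ as $\sum_hd_hh^q$, with $|d_h|<2^q$ for $h<b$ and $d_b=O(P)$. Then subtract $\sum_hd_h(v_h-1)^q$. The polynomial $(v_h-1)^q$ begins with $h^qz^q$, and its coefficient of $z^{q'}$ is $O(h^{q'})$. So this clears the coefficient of $z^q$ and keeps the later ones $O(PL^{q'})$. Expanding the powers and multiplying by $v_t$ proves (7).

Draw $\zeta$ from $\sigma'$, and draw $t$ uniformly from the $b$ lowest slots of the half. For each $g\in G$, translate $\sigma$ by $c_gv_{t+g}$ when the run reaches slot $t+g$. Averaging gives a path of nonnegative measures from $\sigma$ to $\sigma*\sigma'$.

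The kernel $e_x^{\,c}-1$ is $(e_x-1)$ times a signed sum of $|c|$ shifts. So the change in slot $x$ has the form $(e_x-1)X_x$. For each $g$, the probability that $t+g=x$ is at most $1/b$. Hence $|X_x|=O(DP\log^2L/L)$ pointwise, and $X_x$ is supported in a ball of radius $O(P\log^2L)$. Therefore $(1+e_x)|X_x|\preceq\gamma\Sigma$, and Lemma 6(a) applies. ∎

Let $\mathcal U_I(P)$ be the uniform probability measure on the ball of radius $P$. Put $w=\epsilon^{1/5}$ and $R=\epsilon^{-\omega}$, for a small fixed $\omega>0$. Define
$$\pi_I=\mathcal U_I(R),\qquad \beta_I^p\propto\sum_{j=0}^{10}w^j\,\mathcal U_I(2^pR^{j+1}),$$
where $\beta_I^p$ is normalized to a probability measure. By (2), every $L\ge L_{k-1}$ satisfies
$$w\gamma L=\Omega(\epsilon^{-4/55}). \tag{8}$$
We take $\omega$ so small that this exceeds each of the finitely many powers of $R$ that arise below.

**(R1).** The measure $f$ is supported in a ball of radius $O(1)$. Hence $f*\mathcal U_I(P)\le C\,\mathcal U_I(2P)$ for $P\ge R$. Also $\mathcal U_I(R)\le C\,\mathcal U_I(2^pR)$.

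**(R2).** First let $|I|=L$ and $|I'|\in\{L,L/2\}$, with $I'$ and a run of $L/8$ slots within $O(L)$ of $I$. Split the run into eleven nearly equal parts, and convert the terms $j=0,\dots,10$ in order.

For term $j$, use Lemma 10 with $P=O(R^{j+1})$, $D=O(L^{-s})$ and $\Sigma=w\,\mathcal U_I(2^pR^{j+2})$, all scaled by the weight of the term. The hypothesis holds by (8). For $j<10$, this $\Sigma$ is the next term, which has not yet been converted. For $j=10$, it has total weight at most $w^{11}\le\epsilon^2$, and it serves as the kernel $S$ of Definition 4.

In general, first convert $I$ to the window of the same length that starts where $I'$ starts. Then halve the length repeatedly until $I'$ is reached. These conversions take fewer than $|I|/2$ slots in total. Place them at the end of the run, so that a conversion at length $L$ occurs within $O(L)$ of $I'$.

**(R3).** Fourier inversion, Hölder's inequality and Vinogradov's theorem bound every atom of $\nu_1*\dots*\nu_{2s}$ by
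$$(2/L)^{2s}\,\mathbb E|F|^{2s}\le RL^{-s}.$$
The support has radius $O(1)$. Apply Lemma 10 with $P=R$ and $D=RL^{-s}$, taking for $\Sigma$ the term $j=1$ of $\frac\eta2\beta_I^p$. The hypothesis again holds by (8).

**(R4).** A point in the support of $\sigma_k$ has the form $\xi=v_{t_1}+\dots+v_{t_k}$, with $t_1\in I_1$ and $t_2,\dots,t_k$ near $I_2$. Put $\Delta=L_2^r/L_1^{r-1}$. At least $\Delta$ slots $t\in I_1$ satisfy $|t-t_1|\le\Delta$.

For such a slot $t$, with $t_0$ the slot preceding $I_2$ and $1\le q\le r$,
$$\binom{t_1-t_0}q-\binom{t-t_0}q=O(\Delta L_1^{q-1})=O(L_2^q).$$
Hence $\|\xi-v_t-v_{t'}\|_{I_2}=O(1)$ for every $t'\in I_2$. By (2),
$$(\rho_2*\beta^1_{I_2})(\xi)=\Omega\Big(\frac\Delta{L_1}\cdot\frac1{R^{r+1}L_2^s}\Big)=\Omega\Big(\frac{R^{-r-1}}{L_1^rL_2^{s-r}}\Big)=\Omega(R^{-r-1}\lambda_k).$$
Since $\sigma_k(\xi)\le\lambda_k$, (R4) holds with $j=2$ and $Q=O(R^{r+1})$.

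Proposition 9 and Lemma 5 therefore apply with $L_0=\Theta(\ell_0R^{(r+1)/2})$. The target state is proportional to
$$\bigotimes_{q=0}^r\ \sum_{|\xi|\le RL_0^q}e^{\mathrm ia_q\xi}|\xi\rangle .$$
Measure each factor in its Fourier basis. For $\theta\in[\epsilon/20,\epsilon]$, with probability at least $0.95$, this gives every $a_q$ to within $O(1/(RL_0^q))$ modulo $2\pi$. It thus predicts $u_t$ to within $O(1/R)=o(1)$ for all $t=O(L_0)$.

### C. Estimating the angle

Let $\hat u_t$ be the predicted phases from part A or B. Conjugating by $Z$ rotations replaces $u_t$ by $u_t/\hat u_t$. Apply $d=\lfloor1/\epsilon\rfloor$ corrected gates to $|0\rangle$ and measure. Repeat a large constant number of times, and output $d^{-1}\arcsin\sqrt{\hat p}$, where $\hat p$ is the observed frequency of $|1\rangle$.

If the prediction is accurate to $o(1)$, each trial gives $|1\rangle$ with probability $\sin^2(d\theta)+o(1)$. The output is then within $\epsilon/10$ of $\theta$ with probability at least $0.99$.

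If $\theta<\epsilon/20$, the prediction may be wrong. But each gate moves a state through an angle at most $\theta$, so each trial gives $|1\rangle$ with probability at most $\sin^2(d\theta)$. The output then lies in $[0,\epsilon/10]$ with probability at least $0.99$, which is also correct.

This stage uses $O(1/\epsilon)$ slots. As $\omega$ is arbitrarily small, the upper bounds in Theorems 2 and 3 follow. ∎

## Supplementary Note 5. Lower bounds for all protocols

### A. A general bound

A *chain* of length $i$ consists of slots $t_1>\dots>t_i\ge1$ with $t_j-t_{j+1}\le L_j$, together with a sign for each slot. Its monomial is $f_c=u_{t_1}^{\pm1}\cdots u_{t_i}^{\pm1}$. Let $\mathcal C_i(t)$ be the set of chains of length $i$ with $0<t_i-t\le L_i$. It has at most $2^iL_1\cdots L_i$ elements.

**Lemma 11.** Fix $\delta\in(0,1)$ and a probability distribution on $\mathcal F$. Suppose that for all $1\le i\le k$, all $|t|\le\epsilon^{-2}$ and every family of unit vectors $\psi(\chi)$,
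$$\sum_{c\in\mathcal C_i(t)}\|\mathbb E f_c\psi\|\le W\sqrt{L_1\cdots L_i}, \tag{9}$$
where $1\le W\le\epsilon^{-o(1)}$. Then $T^*=\Omega(\ell_0/W)$.

*Proof.* Consider a correct protocol with $T\le\epsilon^{-2}$ slots. Purify it and defer all measurements. Let $\psi_t(\chi)$ be its state before slot $t$ when $\theta=\epsilon$, with $\psi_t=\psi_1$ for $t<1$. Let $\psi_t^0$ be its state when $\theta=0$, which does not depend on $\chi$. Put $a_t(f)=\|\mathbb Ef\psi_t\|$.

We have
$$U_t=\cos\epsilon+\sin\epsilon\,\big(u_t|1\rangle\langle0|-\bar u_t|0\rangle\langle1|\big),$$
and the intervening unitaries do not depend on $\chi$. Therefore
$$a_{t+1}(f)\le a_t(f)+\epsilon\big[a_t(fu_t)+a_t(f\bar u_t)\big]. \tag{10}$$
For the same reason, slot $t$ lowers $\operatorname{Re}\langle\psi_t^0|\mathbb E\psi_t\rangle$ by at most $\epsilon^2/2+\epsilon[a_t(u_t)+a_t(\bar u_t)]$.

The protocol distinguishes $\theta=0$ from $\theta=\epsilon$ with error at most $1/3$. So each final overlap has modulus at most $\sqrt8/3$. Let $S_i$ be the sum of $a_{t_i}(f_c)$ over chains of length $i$ with $t_1\le T$. Then
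$$1-\sqrt8/3\le T\epsilon^2/2+\epsilon S_1. \tag{11}$$

For a chain of length $i\le k$, telescope (10) from any $t\in[t_i-L_i,\,t_i-1]$ up to $t_i$. The added terms correspond to extensions of the chain by one slot. Average over these $L_i$ values of $t$, sum over chains, and apply (9) for each $t$. This gives
$$S_i\le\frac{T+L_1}{L_i}\,W\sqrt{L_1\cdots L_i}+\epsilon S_{i+1}.$$
Applying (9) to $u_t^{\pm1}\psi_t$ gives $S_{k+1}\le2TW\sqrt{L_1\cdots L_k}$.

By (1), $\epsilon^i\sqrt{\ell_1\cdots\ell_i}/\ell_i=1/\ell_0$ for every $i$, and $\epsilon\le1/\ell_k$. Hence
$$\epsilon S_1=O\big(W(T+L_1)/\ell_0\big).$$
Since $WL_1=o(\ell_0)$ and $\epsilon^2\le1/\ell_0$, (11) gives the claim. ∎

### B. Random lists

Take $\delta=\delta(\alpha)$ and $M=\lfloor\epsilon^{-\alpha}\rfloor$. For independent uniform phases, the monomials of $\mathcal C_i(t)$ are orthonormal, and there are $D=O(M)$ of them.

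Apply the matrix Chernoff bound with $x$ a large multiple of $\log(1/\epsilon)$, and take a union bound over $i$ and $t$. With probability $1-o(1)$, all their Gram matrices under the uniform measure on the list have norm $O(\log(1/\epsilon))$. Then $\sum_c\|\mathbb Ef_c\psi\|^2=O(\log(1/\epsilon))$, and Cauchy–Schwarz gives (9) with $W=O(\sqrt{\log(1/\epsilon)})$.

By Hoeffding's inequality, a given pair of histories violates separation on a given block with probability $e^{-\Omega(1/\epsilon)}$. There are at most $M^2\epsilon^{-2}$ such choices. This completes the proof of Theorem 3. ∎

### C. Polynomial drift

Let $N_i$ count the integer solutions of
$$\sum_{j\le i}\big(t_j^q-t_j'^{\,q}\big)=0\quad(1\le q\le r),\qquad 1\le t_j,t'_j\le2L_j .$$
Fix a sign pattern. The monomials of $\mathcal C_i(t)$ are characters of the torus, and their slots satisfy $0<t_j-t\le2L_j$.

Two chains with the same character give a solution, after translating by $t$ and swapping $t_j$ with $t'_j$ at each negative sign. So the squared multiplicities of the characters sum to at most $N_i$. By Cauchy–Schwarz and Parseval, the left side of (9) is at most $2^i\sqrt{N_i}$.

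If the uniform measure is conditioned on a fixed open set $\mathcal O$, apply the same argument to $1_{\mathcal O}\psi/\Pr(\mathcal O)$. This costs only a factor $\Pr(\mathcal O)^{-1/2}$.

It therefore suffices to prove
$$N_i\le\epsilon^{-o(1)}L_1\cdots L_i\qquad(i\le k). \tag{12}$$

*General degree.* Take $\delta=2^{-s}$, so that $k=s$. Let $F_j$ be the exponential sum of Note 1 over $1,\dots,2L_j$. For $i\le s$, Hölder's inequality and Vinogradov's theorem give
$$N_i=\mathbb E\prod_{j\le i}|F_j|^2\le\prod_{j\le i}\|F_j\|_{2s}^2\le\prod_{j\le i}L_j^{1+o(1)}.$$
Lemma 11 yields $T^*\ge\epsilon^{-2+2^{-s}+o(1)}$.

*Degree two.* Take $\delta=1/11$, so that $k=4$ and $L_3L_4=O(L_1)$. Appending pairs with $t_j=t'_j$ shows that $N_4\ge N_iL_{i+1}\cdots L_4$. So only $i=4$ needs proof.

Put $h_j=t_j-t'_j$ and $m_j=t_j+t'_j$. The equations become $\sum h_j=\sum h_jm_j=0$. The first determines $h_2$, and the second then reads
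$$P_1+P_3+P_4=0,\qquad P_j=h_j(m_j-m_2).$$

Fix $m_2$, in $O(L_2)$ ways. For $j\in\{1,3,4\}$, the pair $(h_j,m_j)$ has $O(L_j^2)$ values in all, and $O(L_j)$ values with $P_j=0$. By the divisor bound, it has $\epsilon^{-o(1)}$ values with $P_j$ equal to a prescribed nonzero integer. There are three cases.

- If $P_1\ne0$, choose pairs $3$ and $4$ freely. This gives $\epsilon^{-o(1)}L_3^2L_4^2$ solutions.
- If $P_1=0$ and $P_3\ne0$, choose pairs $1$ and $4$. This gives $\epsilon^{-o(1)}L_1L_4^2$ solutions.
- If $P_1=P_3=P_4=0$, there are $O(L_1L_3L_4)$ solutions.

Each count is at most $\epsilon^{-o(1)}L_1L_3L_4$, which proves (12). Lemma 11 gives $T^*(\mathcal P_2,\epsilon)\ge\epsilon^{-21/11+o(1)}$, and Theorem 2 follows. ∎
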